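# On the Diameter of LP Relaxations for Rational Optimization with Side Constraints

Claude

*Autonomous unpublished manuscript*

---

We consider the LP relaxations that arise when a linear or linear rational function is optimized over a combinatorial polytope with $k$ additional linear constraints. For every fixed $k$, we prove that the diameter of the relaxation is polynomial in the dimension and in the *slack ratio* of the original polytope, which is the largest ratio between the positive slacks of two vertices in one facet inequality. The bound depends neither on the additional coefficients nor on the number of facets. The paths need not be monotone, but the objective never falls below the smaller of its two endpoint values. In particular, the polynomial Hirsch conjecture holds for 0/1 polytopes defined by totally unimodular (TU) systems, and for matching and matroid intersection polytopes, after any fixed number of arbitrary side constraints is added. Integrality alone is not enough: three additional equations can raise the diameter of a 0/1 polytope in $\mathbb R^n$ from at most $n$ to $2^{\Omega(n)}$.

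---

## 1. Introduction

We consider the relaxation of a rational optimization problem with $k$ side constraints,

$$
\begin{aligned}
\text{maximize}\quad & R(x)=\frac{a_0+a^Tx}{c_0+c^Tx}\\
\text{subject to}\quad & x\in\mathcal Q,\\
& \alpha_j^Tx\le\gamma_j,\quad j=1,\dots,k,
\end{aligned}\tag{1}
$$

where $\mathcal Q\subset\mathbb R^n$ is a polytope. The side constraints have arbitrary real coefficients, and any of them may be an equation. We write $\hat{\mathcal Q}$ for the feasible region and assume that the denominator is positive on it. The substitution $p_0=1/(c_0+c^Tx)$, $p=p_0x$ of Charnes and Cooper (1962) turns (1) into a linear program. Its feasible region $\hat{\mathcal P}$ has the same graph of vertices and edges as $\hat{\mathcal Q}$.

Avadhanula et al. (2016), motivated by assortment optimization, study the case where $\mathcal Q$ is a 0/1 polytope given by a TU system. They show that the linear program is tight for $k=0$. For $k=1$ and packing constraints, they use the fact that every vertex of $\hat{\mathcal Q}$ lies on an edge of $\mathcal Q$ to obtain an approximation scheme when these edges change few coordinates. Thus individual vertices keep much of their structure under a few side constraints. We ask whether the same is true of the graph. If $\mathcal Q$ is a well-behaved combinatorial polytope, is every vertex of the relaxation within polynomially many edges of the optimum?

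Without side constraints the answer is known. Naddef (1989) proves that a 0/1 polytope in $\mathbb R^n$ has diameter at most $n$, and Kleinschmidt and Onn (1992) extend this to lattice polytopes in a box. Sanità (2026) obtains polynomial sequences of simplex pivots on 0/1 polytopes. Dyer and Frieze (1994) bound the diameter for TU systems, and Bonifas et al. (2014) and Dadush and Hähnle (2016) give bounds in terms of subdeterminants and curvature. Kitahara and Mizuno (2013), following Ye (2011), bound simplex paths using the ratio between the largest and smallest positive entries of basic feasible solutions.

A single arbitrary side constraint can make each of these numerical parameters unbounded. The general bound of Kalai and Kleitman (1992) still applies. It is $m^{O(\log n)}$ for $m$ facets, which is quasi-polynomial for TU systems and at least exponential in the number of nodes for matching polytopes. Norton et al. (1992) show that strongly polynomial solvability survives a fixed number of side constraints, but their algorithms do not follow edges.

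**Our Contributions.** We prove that if $\mathcal Q$ has slack ratio at most $S$, then for every fixed $k$ the diameter of $\hat{\mathcal Q}$ is

$$O\!\left(\big(n^2S^2\log (2nS)\big)^{k+1}\right).$$

Any two vertices are joined by a path of this length on which $R$ stays at or above its smaller endpoint value (Theorem 1). We have $S\le n$ for TU polytopes in the unit cube with integral right-hand side, and for matching polytopes, matroid intersection polytopes and stable set polytopes of perfect graphs. To our knowledge, no polynomial bound valid for every fixed $k$ was known even in the TU case.

We also show that the conclusion fails for general 0/1 polytopes: three equations can make the diameter exponential (Theorem 3). Finally, a bound in terms of $n$, $S$ and $k$ cannot be polynomial, or even quasi-polynomial, in all three (Proposition 1).

The upper bound rests on the homogenization that underlies the Charnes–Cooper substitution. If we keep only the inequalities of $\mathcal Q$ that are tight at one vertex, we obtain a cone. On a cone, one side constraint can serve as the normalization, so the number of side constraints drops by one. We show that polynomially many of these simpler problems suffice to cross $\hat{\mathcal Q}$. Two ingredients have well-known precedents. Following a path in a relaxation until it meets an omitted constraint is an idea of Kalai and Kleitman (1992). Penalizing movement to force progress is the idea of geometric scaling (Schulz and Weismantel 2002).

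**Notation.** A path is an edge path, and its length is its number of edges. The *graph* of a pointed polyhedral cone has the extreme rays as nodes and the two-dimensional faces as edges. It is the graph of any bounded cross-section that meets every ray. We identify a ray with any nonzero vector on it. The all-ones vector is $e$, and $e_i$ is the $i$th unit vector.

**Outline.** Section 2 proves the diameter bound. Section 3 applies it to assortment optimization and to other combinatorial polytopes. Section 4 gives the lower bounds, and Section 5 lists the questions that remain.

## 2. Rational Optimization: Short Paths in the LP Relaxation

The *slack ratio* of a polytope of positive dimension is the least $S\ge1$ such that each facet inequality can be scaled to have its slack at every vertex in $\{0\}\cup[1,S]$. No integrality is assumed.

**THEOREM 1.** *Let $\mathcal Q\subset\mathbb R^n$ have slack ratio at most $S$, and let $B=(k+1)(n+k+1)S$. Any two vertices $x,x'$ of $\hat{\mathcal Q}$ are joined by a path of length less than*

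$$\big(25B^2\ln 3B\big)^{k+1}$$

*on which $R\ge\min\{R(x),R(x')\}$. In particular, this quantity bounds the diameters of $\hat{\mathcal Q}$ and $\hat{\mathcal P}$.*

We prove Theorem 1 in a homogeneous form. Let $V$ be a real vector space of dimension at most $N$, and let

$$C=\{x\in V\mid \sigma_i(x)\ge0\ \text{ for all } i\in I\}$$

be a pointed cone defined by finitely many linear forms. We call $C$ an *$(N,S)$-cone* if there is a set $U$ of *generators*, one on each extreme ray, such that

$$\sigma_i(u)\in\{0\}\cup[1,S]\qquad\text{for all } i\in I,\ u\in U. \tag{2}$$

A *$k$-section* of $C$ is a cone $K=C\cap L$, where $L\subseteq V$ is a subspace of codimension at most $k$.

Fix $N$ and $S$. For a linear form $\varphi$, consider the subgraph of the graph of $K$ induced by the rays on which $\varphi\ge0$. Let $D(k)$ be the supremum of the diameters of these subgraphs, over all $k$-sections of $(N,S)$-cones and all $\varphi$. Set $D(-1)=0$.

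**THEOREM 2.** *For $k\ge0$ and $B=(k+1)NS$, we have $D(k)+1\le(25B^2\ln 3B)^{k+1}$.*

PROOF OF THEOREM 1 FROM THEOREM 2. Take the cone generated by the vectors $(1,v)$, where $v$ ranges over the vertices of $\mathcal Q$, and regard it as a cone in its linear span. Form its product with one nonnegative coordinate $s_j$ for each side inequality. The result is an $(n+k+1,S)$-cone $C$.

Define $L$ by the equations $\alpha_j^Tx+s_j=\gamma_jx_0$, omitting $s_j$ if the $j$th side constraint is an equation. The only point of $C\cap L$ with $x_0=0$ is the origin, so $C\cap L$ is the cone over an affine copy of $\hat{\mathcal Q}$. Let $r$ be the smaller of the two objective values, and apply Theorem 2 with

$$\varphi=a_0x_0+a^Tx-r\,(c_0x_0+c^Tx).\qquad\square$$

We prove Theorem 2 by induction on $k$. For the rest of this section, fix $C$, $U$, $L$ and $K\ne\{0\}$, and let $B=(k+1)NS$. For $x\in C$, let $F(x)$ be the smallest face of $C$ containing $x$.

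For a face $F$ of $C$, choose a maximal linearly independent family among the forms $\sigma_i$ that vanish on $F$, and let $\ell_F$ be its sum. A generator on which this whole family vanishes belongs to $F$. Hence (2) gives

$$\ell_F=0\ \text{ on }F,\qquad 1\le\ell_F(u)\le NS\ \text{ for } u\in U\setminus F. \tag{3}$$

Write $\ell=\ell_{\{0\}}$ and

$$P=\{x\in K\mid \ell(x)=1\}.$$

Then $P$ is a polytope with the same graph as $K$. If $x=\sum_{u\in U}\lambda_uu\in P$ with $\lambda\ge0$, then (2) and (3) give

$$\frac1{NS}\le\sum_u\lambda_u\le1,\qquad 0\le\sigma_i(x)\le S,\qquad 0\le\ell_F(x)\le NS. \tag{4}$$

### 2.1. Removing One Side Constraint

We begin with the usual description of the vertices of a section.

**LEMMA 1.** *If $x$ is a vertex of $P$, then $\dim F(x)\le k+1$, and every point of $F(x)\cap L$ is a multiple of $x$.*

PROOF. Let $v\in L\cap\operatorname{span}F(x)$. Since $x$ is in the relative interior of $F(x)$, we have $x\pm\epsilon v\in K$ for small $\epsilon>0$. As $x$ spans an extreme ray of $K$, the vector $v$ is a multiple of $x$. Thus $L\cap\operatorname{span}F(x)$ has dimension one, and both claims follow. □

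For a generator $g$, let $J=\{i\mid\sigma_i(g)=0\}$ and define

$$K_g=\{x\in L\mid\sigma_i(x)\ge0\ \ \forall i\in J\},\qquad \Omega_g=\{x\in L\mid\sigma_i(x)>0\ \ \forall i\notin J\}.$$

The cone $K_g$ contains $K$. The set $\Omega_g$ is open in $L$, and $K\cap\Omega_g=K_g\cap\Omega_g$. A point $x\in K$ belongs to $\Omega_g$ exactly when $g\in F(x)$.

**LEMMA 2.** *Let $g\in U\setminus L$, so that in particular $k\ge1$.*

*(i) The cone $K_g$ is linearly isomorphic to a $(k-1)$-section of an $(N,S)$-cone. In particular, it is pointed.*

*(ii) The cones $K$ and $K_g$ have the same extreme rays in $\Omega_g$. If two of these rays are adjacent in $K_g$, they are adjacent in $K$.*

*(iii) Let $r\in\Omega_g$ span an extreme ray of $K_g$. Let $r'\notin\Omega_g$ be a nonzero point of a two-dimensional face of $K_g$ containing $r$. Then the segment $[r,r']$ contains a point outside $\Omega_g$ that spans an extreme ray of $K$ adjacent to $r$.*

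PROOF. (i) Since $g$ spans an extreme ray, the common kernel of the forms $\sigma_i$, $i\in J$, is $\mathbb Rg$. These forms therefore define a pointed cone $C'$ in $V/\mathbb Rg$. If they are all nonnegative at $x$, then $x+tg\in C$ for large $t$. Hence $C'$ is the image of $C$, and each of its extreme rays is spanned by the image of a generator. The values of the forms on these generators are unchanged, so $C'$ is an $(N,S)$-cone.

Because $g\notin L$, the quotient map is injective on $L$. The image $L'$ of $L$ has codimension at most $k-1$ in $V/\mathbb Rg$, and $K_g$ maps isomorphically onto $C'\cap L'$.

(ii) The first claim holds because the two cones agree on the open set $\Omega_g$. For the second, the face of $K_g$ generated by the two rays is contained in $K$, and so it is a face of $K$.

(iii) Let $E$ be the given face, and let $x$ be the first point of the segment outside $\Omega_g$. Then $x\in K$ by continuity, and $x\ne0$ because $K_g$ is pointed. For some $i\notin J$ we have $\sigma_i(x)=0<\sigma_i(r)$. Thus $E\cap K$, which is a face of $K$, has dimension two, and $x$ spans one of its extreme rays. By (ii), $r$ spans the other. □

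The next lemma is the basic move. It either reaches an optimum or removes a prescribed generator from the current face.

**LEMMA 3.** *Let $z$ be a vertex of $P$, let $g\in U\cap F(z)$, and let $f$ be a linear form with $f(z)\ge0$. There is a path in $P$ of length at most $D(k-1)+1$, on which $f\ge0$, from $z$ to a vertex $z'$ such that either $z'$ maximizes $f$ over $P$ or $g\notin F(z')$.*

PROOF. Suppose first that $g\in L$, as is always the case for $k=0$. By Lemma 1, $z$ is the only vertex of $P$ whose face $F(z)$ contains $g$. If $z$ is not optimal, one improving edge suffices.

Now suppose that $g\notin L$. The polyhedron $P_g=\{x\in K_g\mid\ell(x)=1\}$ contains $P$ and has $z$ as a vertex. Following improving edges of $P_g$ from $z$, we find a vertex $y$ with $f(y)\ge0$ such that one of the following holds:

- (a) $y$ maximizes $f$ over $P_g$;
- (b) $P_g$ has an unbounded edge $y+\mathbb R_+v$ with $f(v)>0$.

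This improving path serves only to identify $y$. By Lemma 2(i), the graph of $K_g$ has a path from $z$ to $y$ of length at most $D(k-1)$ on which $f\ge0$. List nonzero representatives of its rays in order, and in case (b) append $v$. Consecutive members of the list lie in a common two-dimensional face of $K_g$, and $f\ge0$ on every member.

Suppose that some member lies outside $\Omega_g$. Follow the list up to the first such member, using Lemma 2(ii) for the earlier steps and Lemma 2(iii) for the last. This gives a path in the graph of $K$ on which $f\ge0$ and which ends outside $\Omega_g$, as required.

Otherwise every member lies in $K$. Case (b) is then impossible, since $v\ne0$ and $\ell(v)=0$. By Lemma 2(ii) the list is a path in the graph of $K$. Its endpoint $y$ lies in $P$ and maximizes $f$ over $P_g\supseteq P$. □

### 2.2. Making Progress in the Objective

Lemma 3 does not guarantee any improvement in the objective. To obtain one, we remove all generators of the current face in turn, and penalize the distance from each face at which we stop. Let

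$$\Lambda=\frac{2B^2}{k+1}\ge2 .$$

**LEMMA 4.** *Let $x$ be a vertex of $P$, let $f$ be a linear form, and let $\Delta=\max_Pf-f(x)$. There is a path of length at most $(k+1)(D(k-1)+1)$, on which $f\ge f(x)$, from $x$ to a vertex $x'$ with $f(x')\ge f(x)+\Delta/\Lambda$.*

PROOF. Subtracting a multiple of $\ell$, we may assume that $f(x)=0$. Let $\tau=\Delta/(2B)$. We construct vertices $z_0=x,z_1,\dots$, and write

$$G_j=\bigcap_{i=0}^jF(z_i),\qquad \psi_j=\sum_{i=0}^j\ell_{F(z_i)},\qquad f_j=f-\tau\psi_j .$$

We maintain the inequality

$$f_j(z_j)\ge0, \tag{5}$$

which holds with equality for $j=0$.

If $G_j\ne\{0\}$, choose a generator $g$ in the face $G_j$ and apply Lemma 3 to $z_j$, $g$ and $f_j$. Let $z_{j+1}$ be the endpoint. On this path $f\ge\tau\psi_j\ge0$. The new penalty term $\ell_{F(z_{j+1})}$ vanishes at $z_{j+1}$, so

$$f_{j+1}(z_{j+1})=f_j(z_{j+1})\ge0,$$

and (5) is preserved.

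We stop if $z_{j+1}$ maximizes $f_j$ over $P$. Otherwise $g\notin G_{j+1}$, so $\dim G_{j+1}<\dim G_j$. We also stop on reaching an index with $G_j=\{0\}$. Since $\dim G_0\le k+1$, Lemma 3 is applied only for $j\le k$. This proves the bound on the length.

Suppose that we stop because $z_{j+1}$ maximizes $f_j$. By (4), $\psi_j\le(k+1)NS=B$ on $P$. Therefore

$$f(z_{j+1})\ge\max_Pf_j\ge\Delta-\tau B=\Delta/2\ge\Delta/\Lambda.$$

Suppose instead that $G_j=\{0\}$. Every generator then lies outside some $F(z_i)$, so $\psi_j(u)\ge1$ for all $u\in U$. By (4), $\psi_j(z_j)\ge1/(NS)$. Now (5) gives $f(z_j)\ge\tau/(NS)=\Delta/\Lambda$. □

Repeated use of Lemma 4 gives geometric convergence. This alone does not bound the length of a path, because vertices of $P$ can be arbitrarily close to one another. We therefore perturb the objective so that all nearly optimal points share a generator.

**LEMMA 5.** *Let $\varphi$ be a linear form and let $\delta=1/(64B^4)$. There are a linear form $f$ and a generator $g$ such that $|f-\varphi|\le1/8$ on $P$, and every $x\in P$ with $f(x)\ge\max_Pf-\delta$ lies in $\Omega_g$.*

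PROOF. Since $C$ is pointed, $\max_i|\sigma_i(v)|$ is a norm on $V$. By the theorem of John (1948), there is a Euclidean norm $|\cdot|$ on $V$ with

$$\max_i|\sigma_i(v)|\le|v|\le\sqrt N\max_i|\sigma_i(v)|.$$

By (4), $|x|\le B$ on $P$. Let $\theta=1/(16B^2)$, and let $z$ be a vertex maximizing the convex function $\Phi(x)=\varphi(x)+\theta|x|^2$ over $P$. Define

$$f(x)=\varphi(x)+2\theta\langle z,x\rangle.$$

Then $|f-\varphi|\le2\theta B^2=1/8$ on $P$. For every $x\in P$,

$$f(z)-f(x)=\Phi(z)-\Phi(x)+\theta|x-z|^2\ge\theta|x-z|^2 .$$

Hence $z$ maximizes $f$, and $f(x)\ge f(z)-\delta$ implies $|x-z|\le1/(2B)$.

By Lemma 1 and Carathéodory's theorem, $z$ is a nonnegative combination of at most $k+1$ generators. By (4), one of them, say $g$, has coefficient at least $1/B$. If $\sigma_i(g)\ne0$, then (2) gives $\sigma_i(z)\ge1/B$. Consequently $\sigma_i(x)\ge1/(2B)$ whenever $|x-z|\le1/(2B)$, so every such $x\in P$ lies in $\Omega_g$. □

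### 2.3. Proof of the Diameter Bound

PROOF OF THEOREM 2. Let $x,x'$ be vertices of $P$ at which $\varphi\ge0$.

If $\max_P\varphi=0$, the rays with $\varphi\ge0$ generate a face of $K$. This face equals $F\cap L$ for a face $F$ of $C$, and $F$ is an $(N,S)$-cone in its span. We may then replace $C$ by $F$, and $\varphi$ by a form that is positive on $F\setminus\{0\}$. After scaling, it therefore suffices to treat the case $\max_P\varphi=1$.

Take $f$, $g$ and $\delta$ from Lemma 5. We build the path in three stages.

*First stage.* Starting from $x$, apply Lemma 4 with objective $\varphi$ a total of $\lceil\Lambda\rceil$ times. The path stays in $\{\varphi\ge0\}$. The initial gap is at most one, and each application multiplies it by at most $1-1/\Lambda$. We thus reach a vertex with $\varphi\ge1/2$.

*Second stage.* At this vertex $f\ge3/8$, while $\max_Pf\le9/8$. Apply Lemma 4 with objective $f$ a total of $\lceil\Lambda\ln(1/\delta)\rceil$ times. On this part of the path $\varphi\ge f-1/8\ge1/4$. We reach a vertex $y$ with $f(y)\ge\max_Pf-\delta$. In the same way, the two stages lead from $x'$ to a vertex $y'$ with $f(y')\ge\max_Pf-\delta$.

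*Third stage.* Let $h=f-(\max_Pf-\delta)\ell$. By Lemma 5,

$$\text{every nonzero point of } K \text{ with } h\ge0 \text{ lies in }\Omega_g. \tag{6}$$

In particular, $y,y'\in\Omega_g$. If $g\in L$, then $y=y'$ by Lemma 1. Otherwise Lemma 2(i) and (ii) give a path from $y$ to $y'$ in the graph of $K_g$, of length at most $D(k-1)$, on which $h\ge0$. If this path left $\Omega_g$, Lemma 2(iii) would produce a point contradicting (6). By Lemma 2(ii), it is therefore a path in the graph of $K$. At its vertices in $P$ we have $f\ge7/8-\delta$, and so $\varphi>0$.

It remains to count the edges. Since $\ln(1/\delta)\le4\ln3B$ and $\Lambda\ge2$, we apply Lemma 4 at most $6\Lambda\ln3B$ times from each endpoint. Hence

$$D(k)\le 24B^2\ln(3B)\,\big(D(k-1)+1\big)+D(k-1),$$

which implies

$$D(k)+1\le25B^2\ln(3B)\,\big(D(k-1)+1\big).$$

The quantity $B$ increases with $k$, and $D(-1)=0$. The theorem follows by induction. □

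## 3. Applications: Assortment Optimization and Other Combinatorial Polytopes

Suppose that a 0/1 polytope in $\mathbb R^n$ is described by inequalities whose left-hand sides have coefficients in $\{0,\pm1\}$. Each facet inequality is tight at some vertex, so its slack at any other vertex is an integer between $0$ and $n$. The slack ratio is therefore at most $n$.

### 3.1. Assortment Optimization with TU and Capacity Constraints

A TU system with integral right-hand side defines a 0/1 polytope in the unit cube. Theorem 1 thus gives the following result.

**COROLLARY 1.** *Let $\mathcal Q=\{x\in[0,1]^n\mid Ax\le b\}$, where $A$ is TU and $b$ is integral. For fixed $k$ and arbitrary side constraints, $\hat{\mathcal Q}$ and $\hat{\mathcal P}$ have diameter $O((n^4\log n)^{k+1})$. From any vertex, an optimum of (1) can be reached by a path of this length on which the objective never falls below its initial value.*

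The corollary requires no sign conditions on $A$ or the $\alpha_j$. It also places no bound on the number of coordinates in which adjacent vertices of $\mathcal Q$ differ.

As an example, consider the joint assortment and display problem of Avadhanula et al. (2016) under the multinomial logit model. There are $n$ products and $m$ display segments with integer sizes $K_j$, and

$$\mathcal Q=\Big\{x\in\mathbb R_+^{n\times m}\ \Big|\ \sum_jx_{ij}\le1\ \ \forall i,\quad \sum_ix_{ij}\le K_j\ \ \forall j\Big\}.$$

The slack ratio is at most $n$. With a fixed number $k$ of capacity constraints, the LP relaxation has diameter $O((n^4m^2\log(nm))^{k+1})$, which is polynomial in the number of segments as well. Linear constraints on purchase probabilities may be included among the $k$ side constraints, since they become linear in $x$ after clearing the denominator.

### 3.2. Matchings, Matroids and Markov Decision Processes

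Matching and perfect matching polytopes, matroid intersection polytopes and stable set polytopes of perfect graphs all have descriptions with coefficients in $\{0,\pm1\}$ (see Schrijver 2003). They may have exponentially many facets, but this number does not enter Theorem 1.

**COROLLARY 2.** *The conclusions of Corollary 1 hold when $\mathcal Q\subset\mathbb R^n$ is any of these polytopes.*

Theorem 1 also applies without integrality. Consider a Markov decision process with $s$ states, $n$ state-action pairs and discount factor $\beta<1$, with one unit of initial mass at each state. The positive coordinates of every vertex of its occupation polytope lie in $[1,s/(1-\beta)]$ (Ye 2011). The facets are nonnegativity constraints, so the slack ratio is at most $s/(1-\beta)$. With a fixed number of constraints on expected discounted costs, the feasible region therefore has diameter polynomial in $n$ and $1/(1-\beta)$.

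## 4. Limits of Extension to More General Polytopes

In view of Naddef's theorem, one might expect Corollary 1 to hold for every 0/1 polytope. We show that it does not, and then consider the dependence on $k$.

### 4.1. A 0/1 Polytope with Three Side Constraints

**THEOREM 3.** *For every integer $q\ge3$, there are a 0/1 polytope in $\mathbb R^{10q+15}$ and three hyperplanes whose common intersection with it has diameter at least $2^q-1$.*

We start from 0/1 points that project to exponentially many points in convex position in the plane. Such configurations go back to Kortenkamp et al. (1997). Black (2026) uses long shadow paths to construct lattice polytopes in $[0,3]^n$ with exponential *monotone* diameter. Those polytopes still have short undirected paths, by the theorem of Kleinschmidt and Onn. Here we must exclude all short paths.

Write a vector $y\in\mathbb R^{5q+7}$ as

$$y=(\kappa;\ \xi_0,\dots,\xi_q;\ \zeta_0,\dots,\zeta_{2q};\ \eta_0,\dots,\eta_{2q+3}).$$

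Let $\mathrm{bit}_j(t)$ be the coefficient of $2^{j-1}$ in the binary expansion of $t$. For $t=0,\dots,2^q-1$, define a 0/1 vector $u_t$ by

$$u_t^Ty=\kappa+\sum_{j=1}^q\mathrm{bit}_j(t)\,\xi_j+\sum_{j=1}^{2q}\mathrm{bit}_j(t^2)\,\zeta_j .$$

Consider the system

$$
\begin{aligned}
&\Big|\xi_j-\sum_{i<j}\xi_i\Big|\le\eta_0 &&(1\le j\le q),\\
&\Big|\zeta_j-\sum_{i<j}\zeta_i\Big|\le\eta_0 &&(1\le j\le 2q),\\
&\eta_j\ge\sum_{i<j}\eta_i &&(1\le j\le 2q+3),\\
&\zeta_0\ge\eta_{2q+3}.
\end{aligned}\tag{7}
$$

It has the form $v^Ty\ge0$ for $v\in\mathcal V$, where $\mathcal V$ is a set of vectors with entries in $\{0,\pm1\}$.

**LEMMA 6.** *(i) If $y$ satisfies (7), then the sequence $t\mapsto u_t^Ty$ is either strictly convex or affine.*

*(ii) For every monic quadratic polynomial $p$, some $y$ satisfies all inequalities of (7) strictly and has $u_t^Ty=p(t)$ for all $t$.*

PROOF. (i) We have $\eta_0\ge0$. Induction on $j\ge1$ gives

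$$|\xi_j-2^{j-1}\xi_0|\le2^{j-1}\eta_0,\qquad|\zeta_j-2^{j-1}\zeta_0|\le2^{j-1}\eta_0,\qquad\eta_j\ge2^{j-1}\eta_0.$$

In particular, $\zeta_0\ge4^{q+1}\eta_0\ge0$. Therefore

$$\big|u_t^Ty-(\kappa+\xi_0t+\zeta_0t^2)\big|\le(t+t^2)\,\eta_0\le\zeta_0/4.$$

If $\zeta_0=0$, the sequence is affine. Otherwise each of its second differences is at least $2\zeta_0-\zeta_0>0$.

(ii) Write $p(t)=\kappa+\xi_0t+t^2$. Set $\zeta_0=1$, and set $\xi_j=2^{j-1}\xi_0$ and $\zeta_j=2^{j-1}$ for $j\ge1$. Finally, set $\eta_j=3^{j-2q-4}$ for $j\ge0$. □

PROOF OF THEOREM 3. We construct a cone with a hyperplane section of large diameter, and then realize that section inside a 0/1 polytope.

*The cone.* Write $v=v^+-v^-$ for the decomposition into positive and negative parts. Let $C\subset\mathbb R^{5q+7}\times\mathbb R^{5q+7}$ be generated by the *main* vectors $(u_t,0)$ and the *auxiliary* vectors

$$(v^+,v^-)\quad(v\in\mathcal V),\qquad -(e_i,e_i)\quad(1\le i\le5q+7).$$

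Suppose that a functional $(y,y')$ is nonnegative on $C$. Then $y'\le-y$, so for each $v\in\mathcal V$,

$$v^Ty\ge(v^+)^Ty+(v^-)^Ty'\ge0.$$

Thus $y$ satisfies (7). By Lemma 6(i), the nonnegative sequence $u_t^Ty$ either vanishes identically or has all its zeros within a pair of consecutive indices. The vectors $u_0,u_1,u_2,u_4$ are linearly independent, so a face of dimension at most three cannot contain all main vectors. We conclude that

$$\text{main vectors in a common face of dimension at most three have indices differing by at most one.}\tag{8}$$

For a monic quadratic $p$, take $y$ from Lemma 6(ii), and let $h_p=(y,-y-\epsilon e)$ with $\epsilon>0$ small. This functional is positive on all auxiliary vectors and takes the value $p(t)$ on $(u_t,0)$. We use three choices of $p$:

- For $p(t)=t^2+1$, the functional $\alpha=h_p$ is positive on all the generating vectors. Hence $C$ is pointed.
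- For $p(t)=(t-s)^2$, the functional $h_p$ shows that $(u_s,0)$ spans an extreme ray.
- For $p(t)=t^2-4^q$, the functional $w=h_p$ is negative on the main vectors and positive on the auxiliary vectors.

*The section.* Let

$$\mathcal H=\{x\in C\mid\alpha^Tx=1,\ w^Tx=0\}.$$

Since $w$ vanishes on no extreme ray, the vertices of $\mathcal H$ correspond to the two-dimensional faces of $C$ generated by one main vector and one auxiliary vector. Label each vertex by the index of its main vector. Every edge of $\mathcal H$ lies in a face of $C$ of dimension at most three. By (8), the labels of adjacent vertices differ by at most one.

Every label occurs. Indeed, $\dim C\ge4$, so each main ray has at least three neighbors in the graph of $C$. By (8), at most two of them are main rays. It follows that $\mathcal H$ has diameter at least $2^q-1$.

*The 0/1 polytope.* Each generating vector $g$ of $C$ is either a 0/1 vector or the negative of one. Add a coordinate $x_*$, and replace $g$ by $(g,0)$ in the first case and by $(g+e,1)$ in the second. Let $\mathcal Q\subset\mathbb R^{10q+15}$ be the convex hull of these 0/1 points together with $(0,0)$ and $(e,1)$.

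Define $\pi(x,x_*)=x-x_*e$. Its kernel is spanned by $(e,1)$, and it maps the lifted points back to the generating vectors of $C$. The cone of feasible directions of $\mathcal Q$ at $o=(e/2,1/2)$ is therefore $\pi^{-1}(C)$. Since $\pi(o)=0$, the sets $\mathcal Q\subseteq\pi^{-1}(C)$ agree in a neighborhood of $o$.

Now impose

$$x_*=\tfrac12,\qquad\alpha^T\pi(x,x_*)=\epsilon',\qquad w^T\pi(x,x_*)=0.$$

The solutions in $\pi^{-1}(C)$ form the polytope $o+\epsilon'(\mathcal H\times\{0\})$. For small $\epsilon'>0$, this polytope lies in the neighborhood above. It is then exactly the section of $\mathcal Q$ by the three hyperplanes. □

### 4.2. Dependence on the Number of Side Constraints

Every polytope is affinely equivalent to a section of a simplex, and a simplex has slack ratio one. A version of Theorem 1 that was polynomial in $k$ as well would therefore imply the polynomial Hirsch conjecture. Such a version is false, even with a quasi-polynomial bound.

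**PROPOSITION 1.** *For infinitely many $d$, there is a $d$-dimensional polytope of slack ratio at most $4(d+1)$ whose section by some $d-2$ hyperplanes has diameter $2^{\Omega(\sqrt d)}$.*

PROOF. Carstensen (1983) constructs networks on $r$ nodes, with capacities affine in one parameter, whose minimum $s$–$t$ cut value has $2^{\Omega(r)}$ breakpoints. For such a network, consider the TU polytope

$$\mathcal M=\{(x,y)\mid 0\le x,y\le1,\ \ x_s=1,\ \ x_t=0,\ \ y_{ij}\ge x_i-x_j\text{ for all arcs }ij\}.$$

It has dimension $d=O(r^2)$, and its facet slacks $\sigma_i$ take values in $\{0,1,2\}$ at its vertices. The constant and linear parts of the capacities define a projection of $\mathcal M$ onto a polygon with $2^{\Omega(r)}$ vertices.

Work in the affine hull of $\mathcal M$, with the origin at the average of $d+1$ affinely independent vertices. Then $1/(d+1)\le\sigma_i(0)\le2$ for every facet. The vertex-facet slacks of the polar polytope are the numbers $\sigma_i(v)/\sigma_i(0)$, where $v$ is a vertex of $\mathcal M$. They lie in $\{0\}\cup[1/2,2(d+1)]$.

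The polar of the projected polygon is a two-dimensional section of the polar of $\mathcal M$. It has $2^{\Omega(r)}$ vertices, and hence diameter $2^{\Omega(\sqrt d)}$. □

The polytopes in Theorem 3 and Proposition 1 have superpolynomially many facets, and we do not claim that they contradict the polynomial Hirsch conjecture.

## 5. Concluding Remarks

Theorem 1 establishes the existence of short paths. It does not give a simplex pivot rule, and the objective may decrease on individual edges. We do not know whether the paths can be made monotone under the same assumption.

For TU systems with integral right-hand side and variables in $[0,M]$, where $M$ is an integer, the slack ratio is at most $nM$. Our bound is then polynomial in $M$ for fixed $k$. Removing this dependence would extend the full diameter theorem of Dyer and Frieze to side constraints, and we leave it open.
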